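# A SHORT PROOF OF THE JOINT CONSISTENCY OF KERNEL SMOOTHED ITEM CHARACTERISTIC CURVES AND ORDINAL ABILITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Douglas (1997) showed that ordinal ability estimates and kernel smoothed item characteristic curve estimates are jointly strongly consistent as test length and sample size grow together. His model is unidimensional and locally independent, with smooth item curves and a test characteristic curve whose slope is bounded away from zero. Convergence is uniform over examinees, items, and compact subintervals of the open ability scale. A short proof of this theorem is given, based on cumulative counts of correct responses. After one application each of the Hoeffding and Dvoretzky-Kiefer-Wolfowitz inequalities, the argument is deterministic. It does not use Douglas's assumption on score histograms, needs weaker growth conditions on the sample size and bandwidth, and allows the studied item to remain in the score used for ranking. His large deviation and mean squared error bounds are also recovered, for his estimators and under his growth conditions.

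Key words: item characteristic curve, kernel smoothing, empirical distribution function, ranks, strong consistency.

## Introduction

An item characteristic curve (ICC) is the regression of a binary item score on a latent ability. Ramsay (1991) proposed estimating it without a parametric model, by ranking the examinees on their test scores and using the ranks in the kernel estimator of Nadaraya (1964) and Watson (1964). If $J$ examinees have item scores $Y_j$ and percentile ranks $R_j$, the estimate on the uniform ability scale is

$$\hat P(\theta)=\frac{\sum_{j=1}^J K\left(\frac{\theta-R_j}{h}\right)Y_j}{\sum_{j=1}^J K\left(\frac{\theta-R_j}{h}\right)}, \tag{1}$$

where $K$ is a kernel and $h$ is a bandwidth. Standard regression theory does not apply, since the ranks are dependent and measure ability with error. Douglas (1997, Theorem 5) proved, under the assumptions recalled below, that the largest ability error and the largest ICC error on an interior interval nevertheless both tend to zero with probability one.

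His proof relates ranks to abilities through the population distribution of the test score, which requires a bound on the score histogram and a separate treatment of ties. For each item he then conditions on all true and estimated abilities, estimates the kernel weights, and obtains an exponential inequality at a single ability level. A fine grid extends this inequality to an interval. Five lemmas are involved, four of which are proved in a separate supplement.

The present proof rests on a different observation. Consider the proportion of examinees who answer an item correctly and have ability at most $t$. As a function of $t$ it is nondecreasing, even when the ICC is not, and it is uniformly close to the integral of the ICC. If every ability is moved by at most $s$, the new proportion at $t$ lies between the old proportions at $t-s$ and $t+s$. This holds *however the movements depend on the responses*, so the dependence created by ranking never has to be analyzed. One integration by parts converts these proportions into the numerator of (1). The denominator is the same quantity for an item that everyone answers correctly.

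The ingredients have precedents. Both probability inequalities appear in Douglas (1997), although he applies the second to test scores. Bounding a kernel estimate by integrating by parts against an empirical distribution function is due to Nadaraya (1965) and Schuster (1969); see Schuster and Yakowitz (1979) for regression. Cumulative sums of responses ordered by a covariate were studied by Bhattacharya (1974). The comparison of ranks in the first half of Lemma 2 is the one used to sort the vertices of a random graph by degree (Sogan & Rebafka, 2026, Proposition 3.1; see also Chan & Airoldi, 2014). The contribution here is to join these ideas through the monotonicity just described.

Among related results, Douglas (2001) and He (2023) establish asymptotic identifiability of nonparametric item response theory (IRT) models. Williams (2019a, 2019b) uses many binary items to control for a latent variable in regression, and Mammen, Rothe, and Schienle (2012) study smoothing on estimated covariates.

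The next two sections describe the models and the estimators. The fourth states five theorems, numbered so that each contains the theorem of Douglas (1997) with the same number. A discussion follows, and the appendix gives complete proofs.

## Sequence of IRT Models and Notation

For each $n\ge4$, a test of $n$ binary items is given to $J_n$ examinees, whose abilities and response vectors are independent and identically distributed. No relation between different test lengths is assumed. The index $n$ is dropped where no confusion can arise.

Notation:

1. $J=J_n$ is the sample size and $h=h_n>0$ is the bandwidth.
2. $\Theta_j$ is the ability of examinee $j$.
3. $Y_{i,j}\in\{0,1\}$ is the score of examinee $j$ on item $i$.
4. $P_i(\theta)=\Pr[Y_{i,j}=1\mid\Theta_j=\theta]$ is the ICC of item $i$.
5. $\bar P=n^{-1}\sum_{i=1}^nP_i$ is the test characteristic curve.
6. $\bar U_j=n^{-1}\sum_{i=1}^nY_{i,j}$ is the proportion correct.
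7. $\bar U_{-i,j}$ is the *rest score*, the proportion correct on the items other than $i$.
8. $I[\cdot]$ is the indicator function.

## Ability and ICC Estimation from Ranks

Ability is measured on the uniform scale, so percentile ranks estimate it directly.

*Step 1.* Choose *working scores*, meaning any random variables $Z_1,\dots,Z_J$ such that

$$|Z_j-\bar U_j|\le n^{-1/2}\quad\text{for all } j. \tag{2}$$

*Step 2.* Compute their percentile ranks $R_j=J^{-1}\#\{k:Z_k\le Z_j\}$.

*Step 3.* Obtain $\hat P_i$ from (1) with $Y_j=Y_{i,j}$, reading $0/0$ as $0$. Different items may use different working scores.

The ordinal ability estimate $\hat\Theta_j$ is the percentile rank obtained from $Z_j=\bar U_j$.

Douglas's estimate of $P_i$ uses $Z_j=\bar U_{-i,j}+W_{i,j}$, where the $W_{i,j}$ are random tie breakers drawn independently of the abilities and responses. Only the resulting order matters, and distinct rest scores differ by more than $1/n$, so we may take $0\le W_{i,j}\le1/n$. Since $\bar U_j-\bar U_{-i,j}=(Y_{i,j}-\bar U_{-i,j})/n$, we have $|Z_j-\bar U_j|\le2/n$, and (2) holds.

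For $0<a<b<1$, the errors of interest are

$$\Delta_n=\max_{1\le j\le J}|\hat\Theta_j-\Theta_j|,\qquad \delta_{n,a,b}=\sup_{\theta\in(a,b)}\max_{1\le i\le n}|\hat P_i(\theta)-P_i(\theta)|.$$

## Theory for Large Samples and Long Tests

Douglas's labels are retained for ease of comparison. His A4 (uniformly bounded score histograms) and the continuity of the derivatives in his A6 are not needed.

Assumptions:

**A1.** Ability is scalar, and an examinee's item scores are independent given ability.

**A2.** Ability is uniformly distributed on $(0,1)$.

**A3.** There is an $m>0$ such that, for every $n$, $\bar P$ is differentiable with $\bar P'>m$ on $(0,1)$.

**A5.** There are positive constants $M_L$, $M_U$, and $r$ such that $M_Ln^{3/2}<J_n<M_Un^r$.

**A7.** Each ICC is differentiable on $(0,1)$. For every $[c,d]\subset(0,1)$, a constant $M_{c,d}$ bounds $|P_i'|$ on $[c,d]$ for all $n$ and $i$.

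For consistency, the following consequence of A5 suffices.

**A5′.** $J_n\ge n$ for all large $n$, and $(\log J_n)/n\to0$.

Rates will be expressed through

$$\varepsilon_n=\frac5m\sqrt{\frac{\log J_n}{n}}.$$

### Ordinal Ability Estimation

The first result bounds the chance of a large error for any examinee.

**Theorem 1.** Assume A1 through A3. If $J\ge n$ and $\varepsilon>4/(m\sqrt n)$, then

$$\Pr[\Delta_n>2\varepsilon]\le6J\exp[-nm^2\varepsilon^2/8].$$

If A5 holds, then for any $0<\alpha<1/2$ and $C_\alpha>0$ there are positive constants $C_1$ and $C_2$ such that, for all $n$,

$$\Pr[\Delta_n>C_\alpha n^{-\alpha}]\le C_1\exp[-C_2n^{1-2\alpha}].$$

**Theorem 2.** Assume A1 through A3 and A5′. With probability one, $\Delta_n\le2\varepsilon_n$ for all large $n$, and hence $\Delta_n\to0$.

### Convergence of the ICC Estimates

Conditions on the kernel and bandwidth:

**C1.** $K$ is bounded by a constant $M_K$.

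**C2.** For some $C_K>0$, $K$ is positive on $(-C_K,C_K)$ and zero elsewhere.

**C3.** $K$ is Lipschitz with constant $L_K$.

**C4.** For some $\alpha\in(0,1/2)$, the sequence $n^\alpha h_n$ stays between two positive constants.

Multiplying $K$ by a positive constant leaves (1) unchanged, so we take $\int K=1$. For consistency, the following consequence of A5 and C4 suffices.

**C4′.** $h_n\to0$ and $(\log J_n)/(nh_n^2)\to0$.

The mean squared error bound is the only result that requires item $i$ to be left out of its own ranking. It plays no part in the proof of consistency.

**Theorem 3.** Assume A1 through A3, A5, A7, and C1 through C4. Let each $\hat P_i$ be computed from rest scores with independent tie breakers. Then, for each fixed $\theta_0\in(0,1)$,

$$\max_{1\le i\le n}E\big[(\hat P_i(\theta_0)-P_i(\theta_0))^2\big]=O(n^{-2\alpha}).$$

**Theorem 4.** Assume A1 through A3, A5′, A7, C1 through C3, and C4′. For any working scores and any $0<a<b<1$, with probability one,

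$$\delta_{n,a,b}=O(h_n+\varepsilon_n/h_n),$$

and hence $\delta_{n,a,b}\to0$.

Intersecting the events of probability one in Theorems 2 and 4 gives the main result.

**Theorem 5.** Under the hypotheses of Theorem 4, $\max\{\Delta_n,\delta_{n,a,b}\}\to0$ with probability one. In particular, this holds for the estimators of Douglas (1997) under his assumptions A1 through A7 and conditions C1 through C4.

## Discussion

The proof of joint consistency uses a single event, defined in terms of abilities and responses alone. Ranks, ties, the kernel, and the bandwidth enter only through deterministic inequalities on that event. Consequently there is no need to study the population score distribution, to condition on estimated abilities, to count the examinees in a smoothing window, or to discretize the ability scale.

The same feature accounts for the added generality. One ranking by total score may serve for every item, with ties broken arbitrarily or left unbroken. The sample size need only satisfy A5′, which is essentially the condition of Haberman (1977) for the Rasch model, noted by Douglas to be weaker than his own. Under A5′ an admissible bandwidth always exists, for example $h_n=((\log J_n)/n)^{1/4}$.

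No optimality is claimed for the rate in Theorem 4. For rest scores under A5 and C4 with $\alpha\ge1/4$, it is cruder than the order $h_n$ that can be extracted from Douglas's proof, although his theorems state no uniform rate. This is why Theorem 3 has its own short bias and variance calculation. As in the original, nothing is asserted about the ICC estimates at the ends of the ability scale.

## Appendix

Two classical inequalities are used.

**Theorem 6** (Hoeffding, 1963). If $\bar X$ is the mean of $n$ independent random variables with values in $[0,1]$, then for $s>0$,

$$\Pr[|\bar X-E\bar X|>s]\le2\exp[-2ns^2].$$

**Theorem 7** (Dvoretzky, Kiefer, & Wolfowitz, 1956; Massart, 1990). If $G_J$ is the empirical distribution function of $J$ independent observations from a distribution function $G$, continuous or not, then for $s>0$,

$$\Pr\big[\sup_t|G_J(t)-G(t)|>s\big]\le2\exp[-2Js^2].$$

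Introduce an item $0$ that everyone answers correctly and that is not counted in any score. Thus $Y_{0,j}=1$ and $P_0=1$ on $(0,1)$. Extend every $P_i$ by zero outside $(0,1)$. For $0\le i\le n$ and real $t$, put

$$H_i(t)=\frac1J\sum_{j=1}^JY_{i,j}\,I[\Theta_j\le t],\qquad Q_i(t)=E[H_i(t)]=\int_{-\infty}^tP_i(x)\,dx.$$

Note that $|Q_i(t)-Q_i(s)|\le|t-s|$, and that $Q_0(t)=t$ on $[0,1]$.

In the three lemmas, assume A1 through A3, $J\ge n$, and $\varepsilon>4/(m\sqrt n)$. Let $\Omega_n(\varepsilon)$ be the event that both

$$|\bar U_j-\bar P(\Theta_j)|\le m\varepsilon/4\quad\text{for all } j, \tag{3}$$

$$|H_i(t)-Q_i(t)|\le\varepsilon\quad\text{for all } t \text{ and } 0\le i\le n. \tag{4}$$

**Lemma 1.** The event $\Omega_n(\varepsilon)$ fails with probability at most $6J\exp[-nm^2\varepsilon^2/8]$.

*Proof.* By A1, Theorem 6 applies to $\bar U_j$ given $\Theta_j$. So (3) fails with probability at most $2J\exp[-nm^2\varepsilon^2/8]$.

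For a fixed $i$, set $X_j=\Theta_j$ if $Y_{i,j}=1$ and $X_j=2$ otherwise. For $t\le1$, the empirical and true distribution functions of the $X_j$ are $H_i$ and $Q_i$. For $t\ge1$, both $H_i$ and $Q_i$ are constant. By Theorem 7, (4) therefore fails with probability at most $2(n+1)\exp[-2J\varepsilon^2]$.

Add the two bounds, using $J\ge n$ and $m\le1$. The latter follows from A3 because $0\le\bar P\le1$. □

The next lemma shows that (4) survives, up to a factor of three, when abilities are replaced by ranks.

**Lemma 2.** Let $R_1,\dots,R_J$ be the percentile ranks of any working scores, and put $\hat H_i(t)=J^{-1}\sum_jY_{i,j}\,I[R_j\le t]$. On $\Omega_n(\varepsilon)$, for all $j$, all $t$, and $0\le i\le n$,

$$|R_j-\Theta_j|\le2\varepsilon\qquad\text{and}\qquad|\hat H_i(t)-Q_i(t)|\le3\varepsilon.$$

*Proof.* By (2), (3), and $n^{-1/2}<m\varepsilon/4$, we have $|Z_j-\bar P(\Theta_j)|<m\varepsilon/2$. If two abilities differ by at least $\varepsilon$, their values of $\bar P$ differ by at least $m\varepsilon$, so the abler examinee has the strictly higher working score. Hence

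$$H_0(\Theta_j-\varepsilon)\le R_j\le H_0(\Theta_j+\varepsilon).$$

By (4), both ends are within $2\varepsilon$ of $Q_0(\Theta_j)=\Theta_j$. This is the first claim.

It follows that $I[\Theta_j\le t-2\varepsilon]\le I[R_j\le t]\le I[\Theta_j\le t+2\varepsilon]$. Multiplying by $Y_{i,j}\ge0$ and averaging over $j$ gives

$$H_i(t-2\varepsilon)\le\hat H_i(t)\le H_i(t+2\varepsilon).$$

By (4), both ends are within $3\varepsilon$ of $Q_i(t)$. □

**Lemma 3.** Assume also A7 and C1 through C3. Let $0<c<a<b<d<1$ and $C_Kh\le\min\{a-c,\,d-b\}$. On $\Omega_n(\varepsilon)$,

$$\delta_{n,a,b}\le2\eta,\qquad\text{where }\ \eta=C_K\left(M_{c,d}\,h+\frac{6L_K\varepsilon}{h}\right).$$

*Proof.* Fix $\theta\in(a,b)$ and an item $i\ge1$, and let $R_j$ be the ranks used for that item. For $l\in\{0,i\}$, put

$$N_l=\frac1{Jh}\sum_{j=1}^JK\left(\frac{\theta-R_j}{h}\right)Y_{l,j},$$

so that $N_i=\hat P_i(\theta)N_0$. By C2 and C3, $K$ is absolutely continuous, $\int|K'|\le2C_KL_K$, and

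$$K\left(\frac{\theta-x}{h}\right)=\int K'(u)\,I[x\le\theta-hu]\,du.$$

Substituting this identity in both terms on the left below and applying Fubini's theorem gives

$$N_l-\int\frac1hK\left(\frac{\theta-x}{h}\right)P_l(x)\,dx=\frac1h\int K'(u)\big[\hat H_l(\theta-hu)-Q_l(\theta-hu)\big]\,du.$$

By Lemma 2, the right side is at most $6C_KL_K\varepsilon/h$ in absolute value. The integral on the left is a weighted average of $P_l$ over points of $[c,d]$ within $C_Kh$ of $\theta$, so it is within $M_{c,d}C_Kh$ of $P_l(\theta)$. Therefore

$$|N_i-P_i(\theta)|\le\eta\qquad\text{and}\qquad|N_0-1|\le\eta. \tag{5}$$

Since $0\le\hat P_i(\theta)\le1$,

$$|\hat P_i(\theta)-P_i(\theta)|=|\hat P_i(\theta)(1-N_0)+N_i-P_i(\theta)|\le2\eta.\qquad\square$$

*Proof of Theorems 2, 4, and 5.* For large $n$ we have $J\ge n$ and $\varepsilon_n>4/(m\sqrt n)$, so Lemma 1 gives

$$\Pr[\Omega_n(\varepsilon_n)\text{ fails}]\le6J^{1-25/8}\le6n^{-2}. \tag{6}$$

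By the Borel-Cantelli lemma, with probability one $\Omega_n(\varepsilon_n)$ occurs for all large $n$. Lemma 2 then gives $\Delta_n\le2\varepsilon_n$, which tends to zero by A5′. Under the hypotheses of Theorem 4, Lemma 3 with any fixed $c\in(0,a)$ and $d\in(b,1)$ gives $\delta_{n,a,b}=O(h_n+\varepsilon_n/h_n)$, which tends to zero by C4′. □

Joint consistency is now proved. The two companion results remain.

*Proof of Theorem 1.* The first inequality follows from Lemmas 1 and 2. Under A5 it applies, for large $n$, with $\varepsilon=C_\alpha n^{-\alpha}/2$. Writing $C_2=m^2C_\alpha^2/64$, we obtain

$$\Pr[\Delta_n>C_\alpha n^{-\alpha}]\le6M_Un^r\exp[-2C_2n^{1-2\alpha}].$$

The sequence $n^r\exp[-C_2n^{1-2\alpha}]$ is bounded, so the second inequality holds for large $n$. Enlarging $C_1$ covers the finitely many remaining values. □

*Proof of Theorem 3.* The conditioning used here is that of Douglas (1997). Choose $0<c<a<\theta_0<b<d<1$ and take $\varepsilon=\varepsilon_n$. By A5 and C4, for all large $n$,

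$$J\ge n,\qquad2\varepsilon_n\le h,\qquad\eta\le\tfrac12,\qquad(C_K+1)h\le\min\{a-c,\,d-b\}.$$

Fix such an $n$ and an item $i$. Let $\mathcal G$ be the $\sigma$-field generated by the abilities, the responses to the other items, and the tie breakers for item $i$. The ranks $R_j$ for this item are $\mathcal G$-measurable. Given $\mathcal G$, the $Y_{i,j}$ are independent Bernoulli variables with means $P_i(\Theta_j)$.

With $N_0$ evaluated at $\theta_0$, let

$$B=\big\{\max_j|R_j-\Theta_j|\le h\ \text{ and }\ N_0\ge\tfrac12\big\}.$$

Then $B\in\mathcal G$, and $B$ contains $\Omega_n(\varepsilon_n)$ by Lemma 2 and (5). On $B$ we have $\hat P_i(\theta_0)=\sum_jw_jY_{i,j}$, with $\mathcal G$-measurable weights

$$0\le w_j=\frac{K((\theta_0-R_j)/h)}{JhN_0}\le\frac{2M_K}{Jh}.$$

These weights sum to one and vanish unless $|\Theta_j-\theta_0|\le(C_K+1)h$. On $B$, the conditional bias is therefore at most $M_{c,d}(C_K+1)h$ in absolute value, and the conditional variance is at most $\frac14\sum_jw_j^2\le M_K/(2Jh)$. Outside $B$ the squared error is at most one. By (6),

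$$E\big[(\hat P_i(\theta_0)-P_i(\theta_0))^2\big]\le M_{c,d}^2(C_K+1)^2h^2+\frac{M_K}{2Jh}+\frac6{n^2}.$$

The right side does not depend on $i$. By A5 and C4 it is $O(n^{-2\alpha}+n^{\alpha-3/2}+n^{-2})$, which is $O(n^{-2\alpha})$ because $\alpha<1/2$. □

## References

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Annals of Statistics, 2*, 1034–1039.

Chan, S. H., & Airoldi, E. M. (2014). A consistent histogram estimator for exchangeable graph models. *Proceedings of the 31st International Conference on Machine Learning*, 208–216.

Douglas, J. (1997). Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika, 62*, 7–28.

Douglas, J. (2001). Asymptotic identifiability of nonparametric item response models. *Psychometrika, 66*, 531–540.

Dvoretzky, A., Kiefer, J., & Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics, 27*, 642–669.

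Haberman, S. J. (1977). Maximum likelihood estimates in exponential response models. *Annals of Statistics, 5*, 815–841.

He, Y. (2023). *Extended asymptotic identifiability of nonparametric item response models*. arXiv:2310.20165.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Mammen, E., Rothe, C., & Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics, 40*, 1132–1170.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability, 18*, 1269–1283.

Nadaraya, E. A. (1964). On estimating regression. *Theory of Probability and Its Applications, 9*, 141–142.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications, 10*, 186–190.

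Ramsay, J. O. (1991). Kernel smoothing approaches to nonparametric item characteristic curve estimation. *Psychometrika, 56*, 611–630.

Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *Annals of Mathematical Statistics, 40*, 1187–1195.

Schuster, E. F., & Yakowitz, S. (1979). Contributions to the theory of nonparametric regression, with application to system identification. *Annals of Statistics, 7*, 139–149.

Sogan, R. B., & Rebafka, T. (2026). *Low-complexity and consistent graphon estimation from multiple networks*. arXiv:2603.15578.

Watson, G. S. (1964). Smooth regression analysis. *Sankhyā, Series A, 26*, 359–372.

Williams, B. (2019a). Controlling for ability using test scores. *Journal of Applied Econometrics, 34*, 547–565.

Williams, B. (2019b). Identification of a nonseparable model under endogeneity using binary proxies for unobserved heterogeneity. *Quantitative Economics, 10*, 527–563.
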